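# Replaying learning games to bound the defeat probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bob plays $m$ contests on independent, identically distributed instances, adapts to their results, and then replays the same instances with his final choice. We ask how well the replay estimates his probability of defeat. In the monotone game of Apolloni et al., where Bob gains one unit of strength per defeat, the original upper confidence limit takes the number of defeats as its sample size. We show that the number of contests may take its place: the Clopper–Pearson upper limit of level $\alpha$ fails with probability at most $\alpha(1+\ln(1/\alpha))$. We also find its exact worst-case failure probability as $m\to\infty$, for defeat probabilities bounded away from 0 and 1. We then drop monotonicity. Suppose that Bob makes one pass over the instances and learns only one of $q$ possible results from each. The replayed mean of any $[0,1]$-valued loss he selects then obeys Chernoff's bound $e^{-x}$ up to a factor $e^{\sqrt{2(q-1)x}}$, and Hoeffding's bound up to a shift of $\sqrt{(q-1)/(4m)}$. Neither bound involves the complexity of his class of choices, and the constants in both corrections are optimal.

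*Keywords:* Monotone games; Confidence intervals; Overtraining; Adaptive data analysis; Stopping rules

## 1. Introduction

A learner who wants to stop training must know how often the current hypothesis will fail. Running it again on the training examples is the cheapest check, but those examples helped to select it. Apolloni, Bassis, Gaito, Malchiodi and Zoppis [1] studied this difficulty through the following game.

**Game_1.** *Bob and Alice meet on independent instances drawn from an unknown distribution.*

- *Alice's strength is fixed. The set of instances on which Bob loses does not grow with his strength, and it is empty at his largest strength.*
- *Bob adds one unit to his strength after each defeat, and leaves it unchanged otherwise.*

After $m$ contests, let $K$ be the number of defeats and $U$ the defeat probability at the strength reached. Let $\widetilde K$ count the past instances that Bob would still lose with this strength. The central result of [1], Theorem 19 with Corollary 20, is a confidence interval for $U$. Its lower limit is the Clopper–Pearson limit [2] for $\widetilde K$ failures in $m$ trials. Its upper limit is the one for $\widetilde K$ failures in only $K$ trials. The latter exceeds $\widetilde K/m$ roughly by the factor $m/K$, and equals 1 whenever $\widetilde K=K$. Section 5.1 of [1] describes the resulting indeterminacy and leaves open the search for a better upper limit involving $m$.

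General tools give partial answers. Since the losing sets are nested, any confidence band for a distribution function applies. Massart's inequality [3] gives $U\le \widetilde K/m+\sqrt{\ln(1/\delta)/(2m)}$ with confidence $1-\delta$, which is poor for small $U$. Bands that adapt to the variance [4–6] carry an iterated logarithm, and Bartl and Mendelson [6, Theorem 1.4] prove that a uniform band of this kind cannot avoid it. Risk-controlling procedures [7] certify a preset risk level for a threshold chosen by their own rule. Online-to-batch bounds [8] work with $K/m$, which may be much larger than $\widetilde K/m$.

We obtain three results.

1. In Game_1, $m$ may replace $K$ in the upper limit. The failure probability is then at most $\alpha(1+\ln(1/\alpha))$ in place of the nominal $\alpha$, with no dependence on $m$, on the number of strengths or on the distribution (Theorem 3).
2. Some correction is necessary. For $\alpha<1/2$ and defeat probabilities bounded away from 0 and 1, the worst limiting failure probability is exactly $\alpha+\frac14e^{-z^2/2}$, where $z$ is the upper $\alpha$ quantile of the standard normal law (Theorem 5).
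3. Nested losing sets and unit increments are not needed for a bound of the same order. It is enough that Bob meets each instance once and learns only one of $q$ results from it (Theorem 7). We determine the cost of this freedom with its sharp constant (Theorem 8).

The third result belongs to adaptive data analysis. Bounds by description length [9] charge up to $m\ln q$ for Bob's record of results, and are then vacuous. The closest work we know is by Blanc [10], in a model where each query draws its arguments afresh from the sample. He shows that $m$ one-point queries with $q$ answers reveal at most $4(q-1)$ units of mutual information about a sample of size $m$, and derives tail bounds up to unspecified constants. Our single pass is a different access model, and our bounds have the leading exponent of an independent test set. The alphabet size similarly limits the Fisher information of quantized samples [11].

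Our proofs use several earlier ideas. Theorem 3 keeps the two statistics of [1] and joins them by Fisher's product method [12]. Theorem 7 rests on a Shtarkov sum [13], whose relevance to generalization was shown by Grünwald and Mehta [14]. We bound this sum with the Soft-Bayes weights of Orseau, Lattimore and Legg [15].

Section 2 fixes the framework. Section 3 treats Game_1, and Section 4 games without monotonicity. Section 5 derives a stopping rule, and Section 6 lists what remains open.

## 2. The statistical framework

### 2.1. Confidence limits

Probabilities refer to repetitions of the whole game. We thus read confidence as coverage, which is the operational meaning given in [1] to its statements.

Let $H_{n,p}$ be the binomial c.d.f. with parameters $n$ and $p$, and let $0<\alpha<1$. The upper limit $l_s(r,n,\alpha)$ is the $1-\alpha$ quantile of the $\mathrm{Beta}(r+1,n-r)$ law, or 1 if $r=n$. The lower limit $l_i(r,n,\alpha)$ is the $\alpha$ quantile of the $\mathrm{Beta}(r,n-r+1)$ law, or 0 if $r=0$. Equivalently,

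$$
p>l_s(r,n,\alpha)\iff H_{n,p}(r)<\alpha,\qquad
p<l_i(r,n,\alpha)\iff 1-H_{n,p}(r-1)<\alpha. \tag{1}
$$

We write $\Phi$ for the standard normal c.d.f. and $v_-=\max\{-v,0\}$. The divergence $\mathrm{kl}(a,u)=a\ln\frac au+(1-a)\ln\frac{1-a}{1-u}$ satisfies the standard inequalities

$$
\mathrm{kl}(a,u)\ge 2(a-u)^2,\qquad \mathrm{kl}(a,u)\ge\frac{(a-u)^2}{2\max\{a,u\}}. \tag{2}
$$

We use the Berry–Esseen theorem in the following form. Consider a sum of independent variables with standard deviation $\sigma$, where each summand has third absolute central moment at most $C$ times its variance. Then the c.d.f. of the standardized sum is uniformly within $C_0C/\sigma$ of $\Phi$, for an absolute constant $C_0$.

### 2.2. A representation of the monotone game

Let $p_0\ge p_1\ge\cdots$ be the defeat probabilities after $0,1,\ldots$ increments, with $p_j=0$ from the largest strength on. Because the losing sets are nested, we may replace the instances by independent uniform variables $X_1,X_2,\ldots$ on $(0,1)$. Bob loses instance $t$ at strength $j$ exactly when $X_t\le p_j$. With $N(p)=\#\{t\le m:X_t\le p\}$, we have

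$$
U=p_K,\qquad \widetilde K=N(p_K).
$$

Imagine the game continued forever. For $p_j>0$, let $D_j$ be the number of contests played at strength $j$, and $\xi_j$ the value of $X$ in the defeat that ends them. All these variables are independent. Here $D_j$ is geometric with mean $1/p_j$, and $\xi_j$ is uniform on $(0,p_j)$. We set $D_j=\infty$ if $p_j=0$. The c.d.f. of $K$ is

$$
F(k)=\mathrm P(D_0+\cdots+D_k>m).
$$

For each $k$ with $\mathrm P(K=k)>0$, let

$$
R_k=\#\{j<k:\xi_j\le p_k\},
$$

and let $G_k$ be its c.d.f. Thus $R_k$ is a sum of independent Bernoulli variables with means $p_k/p_j$. It is independent of $K$, which is a function of the $D_j$ alone.

### 2.3. Games with $q$ results

**Game_q.** *The instances $S_1,\ldots,S_m$ are independent, with a common law $\mu$ on a space $\mathfrak S$. An integer $q\ge2$ is fixed.*

- *Before contest $t$, Bob chooses a measurable map $o_t:\mathfrak S\to\{1,\ldots,q\}$ on the basis of the earlier results. He is told only the result $Y_t=o_t(S_t)$.*
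- *At the end, he chooses a measurable loss $\ell:\mathfrak S\to[0,1]$ on the basis of the transcript $Y=(Y_1,\ldots,Y_m)$.*
- *He may use randomness that is independent of the instances.*

The expected loss and the replayed loss are

$$
U=\int\ell\,d\mu,\qquad \widehat U=\frac1m\sum_{t=1}^m\ell(S_t).
$$

Game_1 is a case with $q=2$ and $\widehat U=\widetilde K/m$. Distinguishing victory, tie and defeat gives $q=3$. Game_q also allows arbitrary changes of strength, losing sets that are not nested, and an Alice who reacts to the results.

## 3. Bounding the defeat probability in a monotone game

### 3.1. Joining the two statistics

A fixed strength can look too good for two reasons: few defeats occur, or few of them survive the replay. The next claim relates both to a single binomial tail.

**Claim 1.** *Let $\mathrm P(K=k)>0$. On the event $K=k$ we have $\widetilde K=R_k$. Moreover, for every $r$,*

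$$
G_k(r)\le H_{k,p_k}(r),\qquad F(k)\,G_k(r)\le H_{m,p_k}(r). \tag{3}
$$

**Proof.** If $K\le k$, each of the $m$ contests is played with a threshold at least $p_k$. Every $X_t\le p_k$ therefore causes a defeat, and

$$
N(p_k)=\#\{j<K:\xi_j\le p_k\}\le R_k,
$$

with equality when $K=k$. By independence,

$$
F(k)G_k(r)=\mathrm P(K\le k,\ R_k\le r)\le \mathrm P(N(p_k)\le r)=H_{m,p_k}(r).
$$

The first inequality in (3) holds because each of the $k$ summands of $R_k$ has mean $p_k/p_j\ge p_k$. □

**Claim 2.** *Let $E\subseteq[0,1]^2$ be a closed set such that lowering a coordinate of a point of $E$ leaves it in $E$. Then*

$$
\mathrm P\big((F(K),G_K(\widetilde K))\in E\big)\le \operatorname{area}(E).
$$

**Proof.** Given $K=k$, the variable $\widetilde K$ has c.d.f. $G_k$. Hence $\mathrm P(G_K(\widetilde K)\le v\mid K)\le v$ for every $v\in[0,1]$. Likewise $\mathrm P(F(K)\le v)\le v$.

Let $\varphi(v)$ be the length of the section of $E$ with first coordinate $v$. Given $K$, the event in the claim has probability at most $\varphi(F(K))$. The function $\varphi$ is non-increasing, and $F(K)$ is stochastically at least uniform. Thus $\mathrm E\varphi(F(K))\le\int_0^1\varphi=\operatorname{area}(E)$. □

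**Theorem 3.** *In Game_1, for every $m\ge1$ and $0<\alpha\le\alpha'<1$,*

$$
\mathrm P\Big(U>\min\{l_s(\widetilde K,m,\alpha),\ l_s(\widetilde K,K,\alpha')\}\Big)\le\alpha'+\alpha\ln\frac1{\alpha'}. \tag{4}
$$

*In particular,*

$$
\mathrm P\big(U>l_s(\widetilde K,m,\alpha)\big)\le\alpha\Big(1+\ln\frac1\alpha\Big). \tag{5}
$$

*On the other side,*

$$
\mathrm P\big(U<l_i(\widetilde K,m,\alpha)\big)\le\alpha. \tag{6}
$$

**Proof.** (1) By (1) and Claim 1, the event in (4) puts $(F(K),G_K(\widetilde K))$ in the set

$$
E=\{v_2\le\alpha'\}\cup\{v_1v_2\le\alpha\}.
$$

Its area is $\alpha'+\int_{\alpha'}^1(\alpha/v)\,dv$, so Claim 2 gives (4). Taking $\alpha'=\alpha$ gives (5).

(2) For (6), let $r_k$ be the largest integer with $\mathrm P(N(p_k)\ge r_k)\ge\alpha$. Let $\psi_k(r)$ equal 1 for $r>r_k$ and 0 for $r<r_k$. Choose $\psi_k(r_k)\in[0,1]$ so that $\Psi_k=\psi_k(N(p_k))$ has mean $\alpha$. By (1), the probability in (6) is at most $\sum_{k=0}^m\mathrm E[\mathbf 1_{K=k}\Psi_k]$. We will show that

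$$
\mathrm E[\mathbf 1_{K\le k}\Psi_k]\le \mathrm E[\mathbf 1_{K\le k}\Psi_{k+1}]. \tag{7}
$$

Induction then gives $\sum_{j\le k}\mathrm E[\mathbf 1_{K=j}\Psi_j]\le\mathrm E[\mathbf 1_{K\le k}\Psi_k]$. At $k=m$ the right side is $\alpha$, which proves (6).

To prove (7), write $N=N(p_k)$. The event $K\le k$ is determined by the values $\max\{X_t,p_k\}$. Given these values, the law of $N(p_{k+1})$ depends only on $N$. The two sides of (7) are therefore $\mathrm E[h(N)\psi_k(N)]$ and $\mathrm E[h(N)\chi(N)]$, where

$$
h(r)=\mathrm P(K\le k\mid N=r),\qquad \chi(r)=\mathrm E[\Psi_{k+1}\mid N=r].
$$

Lowering some of the $X_t$ never lowers $K$. Indeed, the run with lower values cannot fall behind when the two strengths are equal, and the other run gains at most one unit per contest. Given $N=r$, the indices with $X_t\le p_k$ form a uniformly random $r$-set. Adding one more index to this set shows that $h$ is non-increasing.

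Since $0\le\chi\le1$, it follows that

$$
\big(h(r)-h(r_k)\big)\big(\chi(r)-\psi_k(r)\big)\ge0
$$

for every possible value $r$ of $N$. Take expectations and use $\mathrm E\chi(N)=\mathrm E\psi_k(N)=\alpha$ to obtain (7). □

**Remark 4.** The limit in (6) is the lower limit of [1]; we included a coverage proof to make the interval self-contained. Letting $\alpha\to0$ in (4) recovers the upper limit of [1], which remains useful when $K$ is close to $m$.

To see the gain in (5), choose $\Lambda=\ln(1/\alpha)$ with $\Lambda-\ln(1+\Lambda)=\ln(1/\delta)$. Chernoff's bound and (2) show that, with probability at least $1-\delta$,

$$
U\le l_s(\widetilde K,m,\alpha)\le\frac{\widetilde K+\sqrt{2\widetilde K\Lambda}+2\Lambda}{m}.
$$

For example, take $m=10^4$, $K=400$, $\widetilde K=100$ and $\delta=0.05$. The upper limit is about $0.29$ from [1], $0.022$ from Massart's inequality, and $0.0126$ from (5). An independent test set of size $10^4$ with 100 defeats would give $0.0118$.

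### 3.2. The price of adapting the strength

**Theorem 5.** *Fix $0<\alpha<1/2$, and put $z=\Phi^{-1}(1-\alpha)$ and $\omega=\alpha+\frac14e^{-z^2/2}$. For $0<c<1/2$, let $M_m(c)$ be the supremum of*

$$
\mathrm P\big(U>l_s(\widetilde K,m,\alpha),\ c\le U\le1-c\big)
$$

*over all versions of Game_1, with any finite number of strengths. Then*

$$
\limsup_{m\to\infty}M_m(c)\le\omega\quad\text{for every }c,
\qquad
\lim_{c\to0}\ \liminf_{m\to\infty}M_m(c)=\omega.
$$

**Proof.** Let $V,V'$ be independent standard normal variables. Splitting according to their signs gives

$$
\mathrm P\big(V_-^2+(V'_-)^2\ge z^2\big)=\tfrac14e^{-z^2/2}+\tfrac\alpha2+\tfrac\alpha2=\omega. \tag{8}
$$

(1) *Upper bound.* Constants in this part depend only on $c$ and $\alpha$. Let $T$ be a sum of independent Bernoulli variables, or of geometric variables with parameters in $[c,1]$, or the negative of such a sum. For $0\le a\le z$,

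$$
\mathrm P(T-\mathrm ET\ge u)\ge\Phi(-a)\quad\Longrightarrow\quad u\le a\sqrt{\operatorname{Var}T}+O(1). \tag{9}
$$

When the variance exceeds a suitable constant, this follows from the Berry–Esseen theorem, since $\Phi^{-1}$ is Lipschitz on $[\alpha/2,1/2]$. Otherwise it follows from Chebyshev's inequality.

Consider values $K=k$ and $\widetilde K=r$ for which the event in the theorem occurs, and write $p=p_k$. By (1) and the Berry–Esseen theorem,

$$
mp-r\ge z\sqrt{mp(1-p)}-O(1). \tag{10}
$$

Put $a=\Phi^{-1}(F(k))_-$ and $b=\Phi^{-1}(G_k(r))_-$. We claim that

$$
\sqrt{a^2+b^2}\ge z-O(m^{-1/2}). \tag{11}
$$

We may assume $a,b\le z$. Define

$$
\tau=\sum_{j<k}\frac1{p_j},\qquad
\sigma^2=\sum_{j<k}\frac{1-p_j}{p_j^2},\qquad
s^2=\sum_{j<k}\frac p{p_j}\Big(1-\frac p{p_j}\Big).
$$

A term-by-term calculation gives $p^2\sigma^2+s^2=p(1-p)\tau$. Applying (9) to $D_0+\cdots+D_k$ and to $-R_k$ yields

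$$
m-\tau\le a\sigma+O(1),\qquad p\tau-r\le bs+O(1).
$$

Since $s^2\le m$, the second inequality and (10) imply $\tau\le m+O(\sqrt m)$. By the Cauchy–Schwarz inequality,

$$
mp-r=p(m-\tau)+(p\tau-r)\le\sqrt{a^2+b^2}\,\sqrt{p(1-p)\tau}+O(1).
$$

Comparison with (10) proves (11). By Claim 2, the probability of (11) is at most the probability that $\sqrt{V_-^2+(V'_-)^2}\ge z-O(m^{-1/2})$. This tends to $\omega$ by (8).

(2) *Lower bound.* Fix an integer $J\ge2$. For $0\le i<J$, put

$$
\rho_i=1-\frac iJ,\qquad u_i=\frac{\rho_i^2}{1+\rho_i^2}.
$$

Put $w_i=-z\rho_i$ for $1\le i<J$, with $w_0=-\infty$ and $w_J=+\infty$. Arrange the strengths in consecutive blocks, with defeat probability $u_i$ throughout block $i$:

- block 0, where $u_0=1/2$, has $\lfloor(m+w_1\sqrt m)/2\rfloor$ strengths;
- block $i$, for $1\le i\le J-2$, has $\lfloor u_i(w_{i+1}-w_i)\sqrt m\rfloor$ strengths;
- block $J-1$ has $m$ strengths, after which the defeat probability is 0.

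For large $m$ we always have $u_{J-1}\le U\le1/2$.

Let $V_m=(2N(1/2)-m)/\sqrt m$. Bob leaves block 0 at a time $m+O_P(\sqrt m)$. Over a window of length $O(\sqrt m)$, the centered count of the $X_t\le1/2$ varies by $o_P(\sqrt m)$, by Kolmogorov's maximal inequality. The leaving time is therefore $m+(w_1-V_m)\sqrt m+o_P(\sqrt m)$.

By the law of large numbers, crossing block $i$ takes $(w_{i+1}-w_i)\sqrt m+o_P(\sqrt m)$ contests for $1\le i\le J-2$. Hence, outside an event of vanishing probability, Bob ends in block $i$ exactly when $w_i\le V_m<w_{i+1}$.

The correlation of $N(1/2)$ and $N(u_i)$ is $\sqrt{u_i/(1-u_i)}=\rho_i$. By (1) and the bivariate central limit theorem, the failure probability tends to

$$
\sum_{i=0}^{J-1}\mathrm P\Big(w_i\le V<w_{i+1},\ \rho_iV+\sqrt{1-\rho_i^2}\,V'\le-z\Big).
$$

As $J\to\infty$, the value $\rho_i$ selected by $V$ tends to $\min\{1,V_-/z\}$. With this limiting value, the last inequality holds for all $V\le-z$. It reads $V'\le-\sqrt{z^2-V^2}$ for $-z<V<0$, and $V'\le-z$ for $V\ge0$. This is the event in (8), so the sum tends to $\omega$ by dominated convergence. □

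At $\alpha=0.05$, the uncorrected limit can thus fail with probability close to $0.115$, while (5) guarantees $0.20$. As $\alpha\to0$ we have $\omega/\alpha\sim\frac12\sqrt{\pi\ln(1/\alpha)}$. No constant can therefore replace the factor $1+\ln(1/\alpha)$ in (5).

## 4. Giving up monotonicity

Throughout this section $\kappa=q-1$. By conditioning on Bob's private randomness, we may assume that his strategy is deterministic.

For a transcript $y$, let $C_t(y)$ be the set of instances that give result $y_t$ under the map chosen after $y_1,\ldots,y_{t-1}$. Then

$$
\{Y=y\}=\{S_t\in C_t(y)\text{ for all }t\le m\}. \tag{12}
$$

For fixed $y_1,\ldots,y_{t-1}$, the $q$ possible sets $C_t$ partition $\mathfrak S$.

### 4.1. A change of measure chosen after the game

A product of likelihood ratios fixed in advance has mean 1. We bound its mean when the alternative law is chosen after seeing the transcript.

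**Lemma 6.** *For each transcript $y$, let $g_y$ be a probability density with respect to $\mu$ such that $\int g_y\ln g_y\,d\mu\le\Delta$. Then*

$$
\mathrm E\prod_{t=1}^m g_Y(S_t)\le\exp\sqrt{2\kappa m\Delta}.
$$

**Proof.** Let $\nu_y$ be the law with density $g_y$. By (12), the expectation equals

$$
Z=\sum_y\prod_{t=1}^m\nu_y(C_t(y)).
$$

We may assume $Z>0$. Dividing the terms of this sum by $Z$ gives a probability distribution $\pi$ on transcripts. Write $\pi_t=\pi(y_t\mid y_1,\ldots,y_{t-1})$. For every $y$ in the support of $\pi$,

$$
\ln Z=\sum_{t=1}^m\ln\frac{\nu_y(C_t(y))}{\pi_t}. \tag{13}
$$

Fix $\beta>0$ and define

$$
W_y(s)=\prod_{t=1}^m e^{-\beta}\Big(1+(e^\beta-1)\frac{\mathbf 1_{C_t(y)}(s)}{\pi_t}\Big).
$$

This is the Soft-Bayes weight of [15], with $\pi$ in the role of the forecaster.

Given the earlier results, exactly one value of $y_t$ puts $s$ in $C_t(y)$. Each factor thus has conditional mean at most 1 under $\pi$, so $\mathrm E_\pi W_y(s)\le1$ for every $s$. Jensen's inequality gives

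$$
\int\ln W_y\,d\nu_y\le\Delta+\int\ln\frac{W_y}{g_y}\,d\nu_y\le\Delta+\ln\int W_y\,d\mu.
$$

Averaging over $\pi$ and using Jensen's inequality again, we obtain

$$
\mathrm E_\pi\int\ln W_y\,d\nu_y\le\Delta. \tag{14}
$$

Next, for $u\ge1$,

$$
\ln\big(1+u(e^\beta-1)\big)
=\int_0^\beta\frac{u\,db}{1+(u-1)(1-e^{-b})}
\ge\int_0^\beta\frac{u\,db}{1+(u-1)b}
\ge\frac{u\beta}{1+(u-1)\beta/2}.
$$

The last step uses the convexity of the integrand. Apply this with $u=1/\pi_t$, and put $c_t=1+(1/\pi_t-1)\beta/2$. Using $v-1\ge\ln v$ and then (13),

$$
\begin{aligned}
\frac1\beta\int\ln W_y\,d\nu_y
&=\sum_t\Big[\frac{\nu_y(C_t(y))}{\beta}\ln\Big(1+\frac{e^\beta-1}{\pi_t}\Big)-1\Big]\\
&\ge\sum_t\Big[\frac{\nu_y(C_t(y))}{\pi_tc_t}-1\Big]
\ \ge\ \ln Z-\sum_t\ln c_t.
\end{aligned}
$$

The conditional mean of $1/\pi_t$ under $\pi$ is the number of results with positive conditional probability, which is at most $q$. Hence $\mathrm E_\pi\ln c_t\le\mathrm E_\pi(c_t-1)\le\kappa\beta/2$. Together with (14), this gives

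$$
\ln Z\le\frac\Delta\beta+\frac{m\kappa\beta}2.
$$

The infimum over $\beta>0$ is $\sqrt{2\kappa m\Delta}$. □

### 4.2. Tail bounds for the replayed loss

**Theorem 7.** *For every strategy in Game_q, every $m\ge1$ and all $x,v>0$,*

$$
\mathrm P\big(\widehat U\le U,\ m\,\mathrm{kl}(\widehat U,U)\ge x\big)\le\exp\Big(-x+\sqrt{2(q-1)x}\Big), \tag{15}
$$

$$
\mathrm P\Big(U-\widehat U\ge\frac{\sqrt{q-1}+v}{2\sqrt m}\Big)\le e^{-v^2/2}. \tag{16}
$$

*The same bounds hold for the corresponding deviations of $\widehat U$ above $U$.*

**Proof.** (1) Fix a transcript $y$, with loss $\ell$ and expected loss $u$. If $u\in\{0,1\}$, or if $m\,\mathrm{kl}(0,u)<x$, the event in (15) has probability zero on $\{Y=y\}$. In these cases put $g_y=1$.

Otherwise, choose $a\in[0,u)$ with $m\,\mathrm{kl}(a,u)=x$. On $\{Y=y\}$, the event in (15) is $\widehat U\le a$. Put

$$
g_y=\frac au\,\ell+\frac{1-a}{1-u}\,(1-\ell).
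$$

This is a density, and convexity of $g\ln g$ gives $\int g_y\ln g_y\,d\mu\le\mathrm{kl}(a,u)=x/m$.

If $a>0$ and $\widehat U\le a$, concavity of the logarithm gives

$$
\sum_t\ln g_y(S_t)\ge m\Big[\widehat U\ln\frac au+(1-\widehat U)\ln\frac{1-a}{1-u}\Big]\ge m\,\mathrm{kl}(a,u)=x.
$$

If $a=0$, then $\widehat U\le a$ forces every $\ell(S_t)$ to vanish, and the sum equals $x$. Markov's inequality and Lemma 6, with $\Delta=x/m$, prove (15).

(2) For each $y$, let $\Gamma(\theta)=\ln\int e^{\theta(u-\ell)}d\mu$. As in Hoeffding's lemma [16], $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''\le1/4$. Take $\theta=2v/\sqrt m$ and $g_y=e^{\theta(u-\ell)-\Gamma(\theta)}$. Then

$$
\Gamma(\theta)\le\frac{\theta^2}8=\frac{v^2}{2m},\qquad
\int g_y\ln g_y\,d\mu=\theta\Gamma'(\theta)-\Gamma(\theta)=\int_0^\theta b\,\Gamma''(b)\,db\le\frac{v^2}{2m}.
$$

By Lemma 6, $\prod_tg_Y(S_t)$ has mean at most $e^{v\sqrt\kappa}$. On the event in (16), its logarithm is at least

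$$
m\theta(U-\widehat U)-\frac{v^2}2\ge v\sqrt\kappa+\frac{v^2}2.
$$

Markov's inequality proves (16).

(3) For deviations above $U$, replace $\ell$ by $1-\ell$. □

The right side of (15) equals $\delta$ at

$$
x_q(\delta)=\ln\frac1\delta+\kappa+\sqrt{\kappa^2+2\kappa\ln\frac1\delta}. \tag{17}
$$

Chernoff's bound on an independent test set has $\ln(1/\delta)$ in this place. For fixed $q$, the ratio of the two tends to 1 as $\delta\to0$.

### 4.3. A strategy that overtrains as much as possible

**Theorem 8.** *Fix $q\ge2$ and a real number $v$. Then*

$$
\liminf_{m\to\infty}\ \sup\ \mathrm P\Big(U-\widehat U\ge\frac{\sqrt{q-1}+v}{2\sqrt m}\Big)\ge\Phi(-v),
$$

*where the supremum is over strategies in Game_q with finite instance spaces and Boolean losses.*

**Proof.** Fix $0<\lambda<1$ and an integer $n\ge2$. Let $\mu$ be uniform on $\kappa$ rows of $n$ points each, and put

$$
\theta=\frac1{\kappa n},\qquad h=\frac\lambda n\sqrt{\frac m\kappa}.
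$$

Bob watches one point in each row, starting with the first. If $S_t$ is a watched point, the result is its row number. Otherwise the result is $q$.

The score $Z_s$ of a point $s$ is the sum of $\mathbf 1_{S_t=s}-\theta$ over the contests in which $s$ is watched. When $|Z_s|\ge h$, Bob leaves $s$ for the next point of its row. After the last point he watches nothing in that row. His final loss is the indicator of the set $L$ of points that he has left with a negative score. All these choices depend only on the results.

Below, limits are taken first as $m\to\infty$ and then as $n\to\infty$.

(1) *Half of the points end in $L$.* Continue the game beyond time $m$. Within a row, the pairs formed by the watching time and the final sign of a point are independent and identically distributed. Divide each watching time by

$$
\frac{h^2}{\theta(1-\theta)}=\frac{\lambda^2m}{n(1-\theta)}.
$$

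By Donsker's theorem, the pair converges in law as $m\to\infty$ to the exit time and exit side of a standard Brownian motion from $[-1,1]$. The exit time has mean 1 and the side is a fair sign. By the law of large numbers, each row takes $(\lambda^2+o_P(1))m$ contests.

All rows are therefore finished by time $m$ with probability tending to 1, and $U=\theta|L|\to1/2$ in probability. Moreover,

$$
-\sum_{s\in L}Z_s\ge h|L|=\lambda U\sqrt{\kappa m}. \tag{18}
$$

(2) *The conditional mean of the replay.* Let $\mathcal W_t$ be the set watched in contest $t$, and $w_t=\mu(\mathcal W_t)\le1/n$. By (12), the instances are independent given $Y$. Each is either a known watched point or uniform outside $\mathcal W_t$. For $s\notin\mathcal W_t$,

$$
\mathrm P(S_t=s\mid Y)-\theta=\theta\zeta_t,\qquad \zeta_t=\frac{w_t-\mathbf 1_{S_t\in\mathcal W_t}}{1-w_t}.
$$

Consequently,

$$
\mathrm E[m\widehat U\mid Y]-mU=\sum_{s\in L}Z_s+\theta\sum_{s\in L}\ \sum_{t:\,s\notin\mathcal W_t}\zeta_t. \tag{19}
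$$

The $\zeta_t$ are martingale differences with conditional variance at most $1/(n-1)$, and $\mathcal W_t$ is known before contest $t$. For each fixed $s$, the inner sum thus has mean absolute value at most $\sqrt{m/(n-1)}$.

Bound the last term of (19) by taking absolute values of the inner sums and summing over all $1/\theta$ points. Its mean absolute value is at most $\sqrt{m/(n-1)}$, so it is $o_P(\sqrt m)$. With (18), we get

$$
2\sqrt m\,\big(U-\mathrm E[\widehat U\mid Y]\big)\ge\lambda\sqrt\kappa-o_P(1).
$$

(3) *The fluctuation around that mean.* The expected number of contests that hit a watched point is at most $m/n$. In every other contest, $\mathrm P(S_t\in L\mid Y)=U+O(1/n)$. Hence $\operatorname{Var}(m\widehat U\mid Y)/m\to1/4$ in probability. By the Berry–Esseen theorem applied given $Y$, the variable $2\sqrt m\,(\mathrm E[\widehat U\mid Y]-\widehat U)$ tends in law to a standard normal.

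The probability in the theorem therefore has lower limit at least $\Phi(-v-(1-\lambda)\sqrt\kappa)$. Let $\lambda\to1$. □

**Remark 9.** Theorem 8 shows that both corrections in Theorem 7 are sharp among bounds valid for all $m$.

If (16) held with a constant $c<\sqrt\kappa$ in place of $\sqrt\kappa$, we would have $\Phi(-v+\sqrt\kappa-c)\le e^{-v^2/2}$ for all $v>0$. This is false for large $v$.

For (15), take $v=\sqrt{2x}-\sqrt\kappa$ in Theorem 8 and use the first inequality in (2). The worst-case probability in (15) has lower limit at least

$$
\Phi\big(\sqrt\kappa-\sqrt{2x}\big)=\exp\big(-x+\sqrt{2\kappa x}-O(\ln x)\big),
$$

for fixed $q$ as $x\to\infty$. The coefficient of $\sqrt x$ in (15) thus cannot be lowered.

## 5. Stopping without a test set

Let Bob keep a current loss function, chosen from the results seen so far. The instances are stored for replay, and replays are used only to decide whether to stop.

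**Rule 1.** Given $0<\varepsilon<1$ and $0<\delta<1/3$, put $m_0=\lceil32\,x_q(\delta)/\varepsilon\rceil$. After every $m_0$ contests, replay all past instances with the current loss. Stop if $\widehat U\le3\varepsilon/4$.

**Corollary 10.** *In Game_q, with probability at least $1-2\delta/(1-\delta)$, Rule 1 never stops with $U>\varepsilon$, and it stops no later than the first replay at which $U\le\varepsilon/2$.*

**Proof.** Consider the game continued without stopping, and write $x=x_q(\delta)$. The $j$th replay errs if $U>\varepsilon$ and $\widehat U\le3\varepsilon/4$, or if $U\le\varepsilon/2$ and $\widehat U>3\varepsilon/4$. In both cases (2) gives $\mathrm{kl}(\widehat U,U)\ge\varepsilon/32$, so $jm_0\,\mathrm{kl}(\widehat U,U)\ge jx$.

By Theorem 7, this has probability at most

$$
2e^{-jx+\sqrt{2\kappa jx}}\le2e^{-j(x-\sqrt{2\kappa x})}=2\delta^j.
$$

Sum over $j\ge1$. □

In Game_1, with the stated confidence, Bob thus stops within $m_0=O(\ln(1/\delta)/\varepsilon)$ contests after his defeat probability falls to $\varepsilon/2$. The batch length in [1, Theorem 14] is fixed in advance and grows with the number of strengths. This delay does not.

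## 6. Conclusions

In the monotone game of [1], the replayed instances support a binomial confidence limit at the full sample size, after a logarithmic correction of its level. In games without monotonicity, a single pass with $q$ results per instance has a cost that depends on $q$ but not on the class of hypotheses, and we have identified its sharp constant. The restriction on feedback is essential to the argument. Theorem 7 does not cover training procedures that inspect the examples in full or revisit them, such as ordinary back-propagation.

Two questions remain:

- For Game_1 at finite $m$, the worst inflation of the level $\alpha$ lies between the orders $\sqrt{\ln(1/\alpha)}$ and $\ln(1/\alpha)$. Theorem 5 settles it only in the large-sample limit, away from 0 and 1.
- The strategy of Theorem 8 uses losing sets that are not nested. We have not determined the exact cost of arbitrary increments within a nested family.

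## References

[1] B. Apolloni, S. Bassis, S. Gaito, D. Malchiodi, I. Zoppis, Playing monotone games to understand learning behaviors, Theoretical Computer Science 411 (2010) 2384–2405.

[2] C.J. Clopper, E.S. Pearson, The use of confidence or fiducial limits illustrated in the case of the binomial, Biometrika 26 (1934) 404–413.

[3] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Annals of Probability 18 (1990) 1269–1283.

[4] R.H. Berk, D.H. Jones, Goodness-of-fit test statistics that dominate the Kolmogorov statistics, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 47 (1979) 47–59.

[5] L. Dümbgen, J.A. Wellner, A new approach to tests and confidence bands for distribution functions, Annals of Statistics 51 (2023) 260–289.

[6] D. Bartl, S. Mendelson, On a variance dependent Dvoretzky–Kiefer–Wolfowitz inequality, arXiv:2308.04757, 2023.

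[7] S. Bates, A. Angelopoulos, L. Lei, J. Malik, M.I. Jordan, Distribution-free, risk-controlling prediction sets, Journal of the ACM 68 (2021).

[8] N. Cesa-Bianchi, A. Conconi, C. Gentile, On the generalization ability of on-line learning algorithms, IEEE Transactions on Information Theory 50 (2004) 2050–2057.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth, Generalization in adaptive data analysis and holdout reuse, in: Advances in Neural Information Processing Systems, 2015.

[10] G. Blanc, Subsampling suffices for adaptive data analysis, in: Proceedings of the ACM Symposium on Theory of Computing, 2023; arXiv:2302.08661.

[11] L.P. Barnes, Y. Han, A. Özgür, Lower bounds for learning distributions under communication constraints via Fisher information, Journal of Machine Learning Research 21 (2020).

[12] R.A. Fisher, Statistical Methods for Research Workers, 4th ed., Oliver and Boyd, Edinburgh, 1932.

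[13] Yu.M. Shtarkov, Universal sequential coding of single messages, Problems of Information Transmission 23 (1987).

[14] P.D. Grünwald, N.A. Mehta, A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity, in: Algorithmic Learning Theory, 2019.

[15] L. Orseau, T. Lattimore, S. Legg, Soft-Bayes: Prod for mixtures of experts with log-loss, in: Algorithmic Learning Theory, 2017; arXiv:1901.02230.

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.
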